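\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}

\begin{document}

\title{\bf A Short Proof of Actuator Dynamics Compensation\\ for Cascades with One Bounded Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Wu and Guo stabilize a linear plant through an exponentially stable actuator by a feedback built from a Sylvester equation. They assume that one of the two generators is bounded, that their spectra are disjoint, that certain admissibility and regularity conditions hold, and that the gain stabilizes the decoupled plant. We give one short proof for both cases of their result. We invert the closed-loop operator and read off from the inverse that this operator is similar to a triangular matrix with a bounded off-diagonal entry. Well-posedness and exponential stability then follow from the bounded perturbation theorem and variation of constants. The proof does not use admissibility, and it uses regularity only through a range condition. An ODE with a Dirichlet-controlled heat actuator shows that these hypotheses are strictly weaker than the original ones.
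\end{abstract}

\section{Introduction}

A plant whose input passes through an actuator with its own dynamics is described by the cascade
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x_1(t)=A_1x_1(t)+B_1C_2x_2(t),\\[1mm]
\dot x_2(t)=A_2x_2(t)+B_2u(t).
\end{array}\right.
\end{equation}
Here $A_j$ generates a $C_0$-semigroup on a Hilbert space $X_j$, and $B_1$, $B_2$, $C_2$ may be unbounded. Particular actuators, such as the heat equation, have been compensated by backstepping \cite{Krstic}. A general method is to solve the Sylvester equation $A_1S-SA_2=B_1C_2$ and to feed back the variable $z=x_1+Sx_2$, which formally satisfies $\dot z=A_1z+SB_2u$. This change of variable is also used in output regulation \cite{Paunonen} and in forwarding \cite{MAA}.

The main result of Feng, Wu and Guo \cite[Theorems 5.1 and 5.2]{FWG} justifies the method when $A_1$ or $A_2$ is bounded, the two spectra are disjoint and $e^{A_2t}$ is exponentially stable. Under admissibility and regularity assumptions, $S$ exists and $SB_2$ is bounded. Moreover, if $K_1$ stabilizes $(A_1,SB_2)$, then the feedback $u=K_1z$ yields an exponentially stable $C_0$-semigroup. Their proof takes $S$ from \cite{Phong}, with a duality argument in one case, and extends it beyond $X_2$. It then compares the domain of the closed-loop operator with that of a triangular operator, separately in the two cases. The triangular operator has the unbounded entry $B_2K_1$. It is treated by regularity theorems and weighted $L^2$ estimates for admissible operators and, when $A_2$ is bounded, by the preservation of admissibility under feedback.

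The closest other proof that we know is due to Natarajan \cite[Theorem 3.4]{Natarajan} and concerns finite-dimensional plants. It uses the feedback theory of regular systems \cite{WC} for both the open-loop cascade and the triangular closed loop. Natarajan also points out that admissibility of $B_2$ can be relaxed for such plants. Davron, Lissy and Marx \cite{DLM} allow both generators to be unbounded and study strong stabilization of skew-adjoint plants. Their Theorem 2.4 constructs the semigroup of a cascade directly, again by means of admissibility.

The purpose of this paper is to prove both theorems of \cite{FWG} without the theory of admissible operators. The argument rests on two observations. First, the equation $\mathscr Ax=f$ for the closed-loop operator $\mathscr A$ can be solved explicitly, by the same computation in both cases. This replaces the comparison of domains. Second, when one generator is bounded, a further change of variable makes the coupling \emph{bounded}, so that only an elementary estimate remains.

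The individual devices are classical. The variable $z$ is that of the works above, and the contour integral for $S$ is Rosenblum's \cite{Rosenblum}. Shifting the state by $A_2^{-1}B_2u$ is Fattorini's lifting \cite{Fattorini}. Factoring an operator matrix into a diagonal operator and a bounded triangular one, and exchanging the factors, belongs to the matrix theory of Nagel and Engel \cite{Nagel,Engel,KMN}; see also \cite{DS} for similarity arguments in perturbation theory. Our contribution is the proof obtained by combining them. We prove each device in the form needed. The proof of the main theorem quotes only textbook facts: Cauchy's theorem, the uniform boundedness principle, and elementary semigroup theory including the bounded perturbation theorem.

Section \ref{Se2} explains the idea for matrices. Section \ref{Se3} fixes the setting and treats triangular operators, and Section \ref{Se4} treats the Sylvester equation. The main theorem is proved in Section \ref{Se5}. An example and conclusions follow in Sections \ref{Se6} and \ref{Se7}.

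We write $\LL(X,Y)$ for the bounded operators from $X$ to $Y$, and $D(A)$, $\sigma(A)$, $\rho(A)$ for the domain, spectrum and resolvent set of $A$. Products of operators carry their natural domains. Spaces may be real or complex; in the real case, spectra refer to the complexification.

\section{The idea in finite dimensions}\label{Se2}

This section is motivation only. Let all the operators be matrices, let $A_1S-SA_2=B_1C_2$, and let $A_2$ and $F=A_1+SB_2K_1$ be Hurwitz. With $z=x_1+Sx_2$ and $u=K_1z$, system \eqref{sys} becomes
\[
\dot z=Fz,\qquad \dot x_2=A_2x_2+B_2K_1z .
\]
In infinite dimensions the term $B_2K_1z$ causes the difficulty. Consider two further substitutions:
\begin{align*}
v&=x_2+A_2^{-1}B_2K_1z &&\text{gives}& \dot v&=A_2v+(A_2^{-1}B_2)K_1Fz,\\
v&=x_2-B_2K_1F^{-1}z &&\text{gives}& \dot v&=A_2v+A_2B_2(K_1F^{-1})z .
\end{align*}
The products in parentheses stay bounded when $B_2$ or $K_1$ does not. Hence the first coupling is bounded if the plant operators are bounded, and the second is bounded if the actuator operators are.

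\section{Preliminaries on unbounded operators}\label{Se3}

Let $A$ generate a $C_0$-semigroup on a Hilbert space $X$. Give $D(A)$ the graph norm, and let $[D(A^*)]'$ be the dual of $D(A^*)$ with pivot space $X$. Then $A$ extends to $\tilde A\in\LL(X,[D(A^*)]')$, and $\lambda-\tilde A$ is an isomorphism for $\lambda\in\rho(A)$; see \cite[Section 2.10]{TW}.

Let $U$ and $Y$ be Hilbert spaces, $B\in\LL(U,[D(A^*)]')$ and $C\in\LL(D(A),Y)$. The extension $C_\Lambda$ of $C$ is given by $C_\Lambda x=\lim_{\lambda\to+\infty}C\lambda(\lambda-A)^{-1}x$, on the set $D(C_\Lambda)$ of those $x\in X$ for which the limit exists. A pointwise limit of a sequence of bounded operators is bounded. Thus, for any Hilbert space $Z$,
\begin{equation}\label{ubp}
T\in\LL(Z,X),\quad TZ\subset D(C_\Lambda)\quad\Longrightarrow\quad C_\Lambda T\in\LL(Z,Y).
\end{equation}

We say that $(A,B,C)$ satisfies the \emph{range condition} if $(\lambda-\tilde A)^{-1}BU\subset D(C_\Lambda)$ for some $\lambda\in\rho(A)$. This is one of the conditions that define a regular triple; see \cite{WC} or \cite[Section 2]{Natarajan}. For $x\in X$ and $u\in U$ it gives
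\begin{equation}\label{range}
\tilde Ax+Bu\in X\quad\Longrightarrow\quad x\in D(C_\Lambda),
\end{equation}
because then $x=(\lambda-A)^{-1}(\lambda x-\tilde Ax-Bu)+(\lambda-\tilde A)^{-1}Bu$. If $A$ is bounded, then $D(A)=D(C_\Lambda)=X=[D(A^*)]'$. In that case $B$ and $C$ are bounded and the range condition is automatic.

The next lemma is the operator form of the two substitutions in Section \ref{Se2}.

\begin{lemma}\label{LmTri}
Let $F$ and $A$ generate $C_0$-semigroups on $X_1$ and $X_2$, with $\|e^{Ft}\|,\|e^{At}\|\le ce^{-\omega t}$ for some $c,\omega>0$. Suppose that $F$ or $A$ is bounded. Let $\GG:D(\GG)\subset X_1\times X_2\to X_1\times X_2$ be bijective, with
\[
\GG^{-1}=\begin{pmatrix}F^{-1}&0\\-M&A^{-1}\end{pmatrix},\qquad M\in\LL(X_1,X_2).
\]
Then $\GG$ generates a $C_0$-semigroup, and $\|e^{\GG t}\|=O((1+t)e^{-\omega t})$.
\end{lemma}

\begin{proof}
Let $\DD={\rm diag}(F,A)$. For $L\in\LL(X_1,X_2)$ put $J=\left(\begin{smallmatrix}I&0\\L&I\end{smallmatrix}\right)$, so that $J^{-1}=\left(\begin{smallmatrix}I&0\\-L&I\end{smallmatrix}\right)$. The operators $\DD J$ and $J\DD=J(\DD J)J^{-1}$ are similar.

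If $F$ is bounded, take $L=MF$. Then $\GG^{-1}=J^{-1}\DD^{-1}$, so $\GG=\DD J$ is similar to $J\DD=\left(\begin{smallmatrix}F&0\\LF&A\end{smallmatrix}\right)$.

If $A$ is bounded, take $L=AM$. Then $\GG^{-1}=\DD^{-1}J^{-1}$, so $\GG=J\DD$ is similar to $\DD J=\left(\begin{smallmatrix}F&0\\AL&A\end{smallmatrix}\right)$, whose domain is $D(F)\times X_2$.

In both cases $\GG$ is similar to $\left(\begin{smallmatrix}F&0\\E&A\end{smallmatrix}\right)$ on $D(F)\times D(A)$, with $E$ bounded. This is a bounded perturbation of the generator $\DD$, hence a generator \cite[Section 3.1]{Pazy}. By variation of constants its semigroup is
\[
\begin{pmatrix}e^{Ft}&0\\ \int_0^te^{A(t-s)}Ee^{Fs}\,ds&e^{At}\end{pmatrix},
\]
where the integral is taken strongly and has norm at most $c^2\|E\|te^{-\omega t}$.
\end{proof}

\section{The Sylvester equation}\label{Se4}

\begin{assumption}\label{As}
For $j=1,2$, the spaces $X_j$ and $U_j$ are Hilbert spaces, $A_j$ generates a $C_0$-semigroup on $X_j$, and $B_j\in\LL(U_j,[D(A_j^*)]')$. Also $C_2\in\LL(D(A_2),U_1)$, and
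\begin{itemize}
\item[(a)] $A_1$ or $A_2$ is bounded, and $\sigma(A_1)\cap\sigma(A_2)=\emptyset$;
\item[(b)] $e^{A_2t}$ is exponentially stable, and $(A_2,B_2,C_2)$ satisfies the range condition.
\end{itemize}
\end{assumption}

As in \cite{FWG}, a solution of the Sylvester equation is an operator $S\in\LL(X_2,X_1)$ such that
\begin{equation}\label{syl}
\tilde A_1Sx-SA_2x=B_1C_2x,\qquad\forall\,x\in D(A_2).
\end{equation}

\begin{lemma}\label{LmSyl}
Under Assumption \ref{As}, equation \eqref{syl} has a solution.
\end{lemma}

\begin{proof}
We may assume that the spaces are complex; otherwise we complexify and take the real part of the solution. The functions
\[
P(\lambda)=(\lambda-\tilde A_1)^{-1}B_1\in\LL(U_1,X_1),\qquad Q(\lambda)=C_2(\lambda-A_2)^{-1}\in\LL(X_2,U_1)
\]
are holomorphic on $\rho(A_1)$ and $\rho(A_2)$, respectively. For a cycle $\Gamma$ in $\rho(A_1)\cap\rho(A_2)$, put $S=\frac1{2\pi i}\int_\Gamma PQ\,d\lambda\in\LL(X_2,X_1)$. For $x\in D(A_2)$,
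\[
\tilde A_1Sx-SA_2x=\frac1{2\pi i}\int_\Gamma\big[PQ(\lambda-A_2)x-(\lambda-\tilde A_1)PQx\big]d\lambda
=\frac1{2\pi i}\int_\Gamma\big[PC_2x-B_1Qx\big]d\lambda .
\]
If $A_1$ is bounded, choose $\Gamma$ with winding number $1$ on the compact set $\sigma(A_1)$ and $0$ on the disjoint closed set $\sigma(A_2)$. Cauchy's theorem gives $\int_\Gamma P\,d\lambda=2\pi iB_1$ and $\int_\Gamma Q\,d\lambda=0$. If $A_2$ is bounded, choose winding number $-1$ on $\sigma(A_2)$ and $0$ on $\sigma(A_1)$. Then $\int_\Gamma P\,d\lambda=0$ and $\int_\Gamma Q\,d\lambda=-2\pi iC_2$. Either choice gives \eqref{syl}.
\end{proof}

Since $B_2$ need not take values in $X_2$, the symbol $SB_2$ requires a definition. Exponential stability gives $0\in\rho(A_2)$. The operator $N=\tilde A_2^{-1}B_2\in\LL(U_2,X_2)$ has its range in $D(C_{2\Lambda})$ by \eqref{range}, and we set
\begin{equation}\label{SB}
SB_2:=(\tilde A_1S-B_1C_{2\Lambda})N .
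\end{equation}
This is the operator denoted by $SB_2$ in \cite{FWG}; see Remark \ref{ReSB}.

\begin{lemma}\label{LmId}
Let Assumption \ref{As} hold and let $S$ solve \eqref{syl}. Then $SB_2\in\LL(U_2,X_1)$. If $x_j\in X_j$, $u\in U_2$ and $\tilde A_2x_2+B_2u\in X_2$, then $x_2\in D(C_{2\Lambda})$ and
\begin{equation}\label{key}
\tilde A_1(x_1+Sx_2)+SB_2u=(\tilde A_1x_1+B_1C_{2\Lambda}x_2)+S(\tilde A_2x_2+B_2u).
\end{equation}
\end{lemma}

\begin{proof}
If $A_1$ is bounded, then $SB_2\in\LL(U_2,X_1)$ by \eqref{ubp}. If $A_2$ is bounded, then by \eqref{syl} it equals $SA_2N$, the ordinary product of the bounded operators $S$ and $B_2$.

Next, $x_2+Nu=A_2^{-1}(\tilde A_2x_2+B_2u)\in D(A_2)$, so $x_2\in D(C_{2\Lambda})$. Apply \eqref{syl} to $x_2+Nu$ and add $\tilde A_1x_1$ to both sides. By \eqref{SB}, the result is \eqref{key}.
\end{proof}

\begin{remark}\label{ReSB}
For $\beta\in\rho(A_2)$, take $x_1=0$ and $x_2=(\beta-\tilde A_2)^{-1}B_2u$ in \eqref{key}. This gives
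$SB_2=[B_1C_{2\Lambda}+(\beta-\tilde A_1)S](\beta-\tilde A_2)^{-1}B_2$, which is formula (4.9) of \cite{FWG}.
\end{remark}

\section{Compensation of the actuator dynamics}\label{Se5}

Let $S$ solve \eqref{syl} and let $K_1\in\LL(D(A_1),U_2)$. The feedback $u=K_{1\Lambda}x_1+K_{1\Lambda}Sx_2$ in \eqref{sys} gives the closed-loop operator
\begin{equation}\label{cl}
\mathscr A\begin{pmatrix}x_1\\x_2\end{pmatrix}
=\begin{pmatrix}\tilde A_1x_1+B_1C_{2\Lambda}x_2\\ \tilde A_2x_2+B_2K_{1\Lambda}x_1+B_2K_{1\Lambda}Sx_2\end{pmatrix}.
\end{equation}
As in \cite[(5.4)]{FWG}, its domain consists of all pairs in $X_1\times X_2$ for which the right side is defined and belongs to $X_1\times X_2$. The decoupled plant has the closed-loop operator
\begin{equation}\label{F}
F=\tilde A_1+SB_2K_{1\Lambda},\qquad D(F)=\{z\in D(K_{1\Lambda})\mid \tilde A_1z+SB_2K_{1\Lambda}z\in X_1\}.
\end{equation}
Since $SB_2$ takes values in $X_1$, this is simply $A_1+SB_2K_1$ on $D(A_1)$.

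\begin{theorem}\label{Th}
Under Assumption \ref{As}, equation \eqref{syl} has a solution $S\in\LL(X_2,X_1)$, and $SB_2\in\LL(U_2,X_1)$. For any such $S$, suppose further that $K_1\in\LL(D(A_1),U_2)$, that $(A_1,B_1,K_1)$ satisfies the range condition, and that $F$ generates an exponentially stable $C_0$-semigroup. Then $\mathscr A$ generates an exponentially stable $C_0$-semigroup on $X_1\times X_2$. More precisely, if $\omega>0$ and both $\|e^{Ft}\|$ and $\|e^{A_2t}\|$ are $O(e^{-\omega t})$, then $\|e^{\mathscr At}\|=O((1+t)e^{-\omega t})$.
\end{theorem}

\begin{proof}
The first assertion is contained in Lemmas \ref{LmSyl} and \ref{LmId}. We also have $SX_2\subset D(K_{1\Lambda})$. This is trivial if $A_1$ is bounded. If $A_2$ is bounded, it follows from \eqref{range}, since $\tilde A_1Sx-B_1C_2x=SA_2x\in X_1$ for all $x\in X_2$.

We now invert $\mathscr A$. Let $x=(x_1,x_2)^\top$ and $f=(f_1,f_2)^\top$ belong to $X_1\times X_2$, and put $z=x_1+Sx_2$ and $g=f_1+Sf_2$. The statement ``$x\in D(\mathscr A)$ and $\mathscr Ax=f$'' means that
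\begin{align}
z\in D(K_{1\Lambda}),&\qquad \tilde A_2x_2+B_2K_{1\Lambda}z=f_2,\label{row2}\\
x_2\in D(C_{2\Lambda}),&\qquad \tilde A_1x_1+B_1C_{2\Lambda}x_2=f_1.\label{row1}
\end{align}
Given \eqref{row2}, Lemma \ref{LmId} with $u=K_{1\Lambda}z$ shows that \eqref{row1} is equivalent to $\tilde A_1z+SB_2K_{1\Lambda}z=g$, that is, to $z=F^{-1}g$. Applying $\tilde A_2^{-1}$ to \eqref{row2}, we see that the two lines together are equivalent to
\[
z=F^{-1}g,\qquad x_2=A_2^{-1}f_2-Mg,\qquad\text{where } M=NK_{1\Lambda}F^{-1}.
\]
Here $M\in\LL(X_1,X_2)$ by \eqref{ubp}. Therefore $\mathscr A$ is bijective, and
\[
(\mathbb S\mathscr A\mathbb S^{-1})^{-1}=\begin{pmatrix}F^{-1}&0\\-M&A_2^{-1}\end{pmatrix},
\qquad \mathbb S=\begin{pmatrix}I&S\\0&I\end{pmatrix}.
\]
If $A_1$ is bounded, so is $F$. Hence Lemma \ref{LmTri} applies to $\mathbb S\mathscr A\mathbb S^{-1}$, and the theorem follows by similarity.
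\end{proof}

\begin{remark}\label{ReFull}
Theorem \ref{Th} contains both theorems of \cite{FWG}. Their standing assumption consists of the setting above, disjoint spectra, exponential stability of $e^{A_2t}$, and admissibility of $B_1$, $B_2$ and $C_2$.

In \cite[Theorem 5.1]{FWG}, $A_1$ is bounded, $(A_2,B_2,C_2)$ is regular, and $K_1$ is a bounded operator for which $A_1+SB_2K_1$ is exponentially stable. The range condition holds for $(A_2,B_2,C_2)$ by regularity and is automatic for $(A_1,B_1,K_1)$.

In \cite[Theorem 5.2]{FWG}, $A_2$ is bounded and $(A_1,B_1,K_1)$ is regular, so both range conditions hold again. The gain $K_1$ stabilizes $(A_1,SB_2)$ in the sense of \cite[Definition 3.1]{WC}. This means that $(A_1,SB_2,K_1)$ is regular, that $I$ is an admissible feedback operator for it, and that \eqref{F} generates an exponentially stable semigroup. We use only the last of these three requirements.
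\end{remark}

Identity \eqref{key} also gives the criterion of \cite[Corollary 5.1]{FWG} for the existence of $K_1$. Here we retain regularity, so that \eqref{sys} has trajectories for all $L^2$ controls.

\begin{corollary}\label{Co}
In addition to Assumption \ref{As}, let $\dim X_1<\infty$, let $(A_2,B_2,C_2)$ be regular, and let \eqref{sys} be approximately controllable. Then there are a solution $S$ of \eqref{syl} and a gain $K_1\in\LL(X_1,U_2)$ for which $\mathscr A$ generates an exponentially stable $C_0$-semigroup.
\end{corollary}

\begin{proof}
Take $S$ from Lemma \ref{LmSyl}. The states of \eqref{sys} reachable from zero are dense in $X_1\times X_2$. Since a regular system is well-posed, the state at time $\tau$ depends continuously on $u\in L^2([0,\tau];U_2)$. Thus smooth controls with $u(0)=0$ already reach a dense set. For these controls, integration by parts gives
\[
x_2(t)=-Nu(t)+\int_0^te^{A_2s}N\dot u(t-s)\,ds .
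\]
Hence $x_2$ is continuously differentiable in $X_2$, and $\tilde A_2x_2+B_2u=\dot x_2\in X_2$. By \eqref{key}, $z=x_1+Sx_2$ satisfies $\dot z=A_1z+SB_2u$ and $z(0)=0$.

The map $(x_1,x_2)\mapsto z$ is continuous and onto $X_1$. So the reachable subspace of $(A_1,SB_2)$ is dense in $X_1$, and therefore equal to it. Pole assignment, with controls in the finite-dimensional space $({\rm Ker}\,SB_2)^\perp$, gives $K_1$ such that $A_1+SB_2K_1$ is Hurwitz. Theorem \ref{Th} now applies.
\end{proof}

\section{ODEs with a Dirichlet-controlled heat actuator}\label{Se6}

The following cascade was stabilized by backstepping in \cite{Krstic}. We use it only to show that Theorem \ref{Th} covers control operators that are not admissible:
\[
\left\{\begin{array}{l}
\dot x_1(t)=A_1x_1(t)+B_1w(0,t),\\[1mm]
w_t(x,t)=w_{xx}(x,t),\quad x\in(0,1),\\[1mm]
w_x(0,t)=0,\quad w(1,t)=u(t).
\end{array}\right.
\]
Take $X_1=\R^n$, $X_2=L^2(0,1)$ and $U_1=U_2=\R$. Let $A_2f=f''$ on $\{f\in H^2(0,1)\mid f'(0)=f(1)=0\}$, let $C_2f=f(0)$, and let $B_2=-\tilde A_2\mathbf 1$, where $\mathbf 1$ is the constant function one. The operator $A_2$ is self-adjoint with spectrum $\{-(k-\frac12)^2\pi^2\mid k\ge1\}$, so $e^{A_2t}$ is exponentially stable. Suppose that $A_1$ has no eigenvalue in this set and that $A_1+B_1K$ is Hurwitz for some $K$.

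For $\lambda>0$,
\[
(\lambda-\tilde A_2)^{-1}B_2=\mathbf 1-\lambda(\lambda-A_2)^{-1}\mathbf 1=\frac{\cosh(\sqrt\lambda\,x)}{\cosh\sqrt\lambda}.
\]
As $\lambda\to+\infty$, the $L^2$ norm of this function is asymptotic to $(4\lambda)^{-1/4}$. Admissibility would force it to be $O(\lambda^{-1/2})$ \cite[Section 4.4]{TW}, so $B_2$ is not admissible on $X_2$. On the other hand, the value at $x=0$ tends to zero. Hence $\mathbf 1\in D(C_{2\Lambda})$ and $C_{2\Lambda}\mathbf 1=1$. Since $N=-\mathbf 1$, the range condition holds, and so does Assumption \ref{As}.

Put $H(x)=\sum_{k\ge0}A_1^kx^{2k}/(2k)!$. The matrix $H(1)$ is invertible, because $\sigma(A_2)$ is the zero set of $\mu\mapsto\cosh\sqrt\mu$. The function $\Phi(x)=\int_0^{1-x}H(s)H(1)^{-1}B_1\,ds$ satisfies
\[
\Phi''=A_1\Phi,\qquad \Phi(1)=0,\qquad \Phi'(0)=-B_1 .
\]
Two integrations by parts show that $Sf=\int_0^1\Phi f\,dx$ solves \eqref{syl}, and \eqref{SB} gives
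\[
SB_2=B_1-\int_0^1\Phi''dx=H(1)^{-1}B_1 .
\]
With $K_1=KH(1)$, the matrix $F=H(1)^{-1}(A_1+B_1K)H(1)$ is Hurwitz. By Theorem \ref{Th}, the feedback $u=K_1(x_1+Sw)$ yields an exponentially stable $C_0$-semigroup on $\R^n\times L^2(0,1)$.

\section{Conclusions}\label{Se7}

Under the hypotheses of Theorem \ref{Th}, the compensated cascade is similar to a cascade of two exponentially stable systems with a bounded coupling. This proves both compensation theorems of \cite{FWG} at once and shows that their admissibility assumptions can be omitted. The boundedness of one generator is used both to solve the Sylvester equation and to make the coupling bounded. We make no claim about the case in which both generators are unbounded; see \cite{DLM} for results in that setting.

\end{document}
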